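# Bisimulation Metric Computation from a Simulator: Polynomial Time in Bounded Doubling Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Computation from a simulator

Let $\mathcal M=\{S,A,P,R,\gamma\}$ be an MDP with a standard Borel state space, finitely many actions, a Borel transition kernel, Borel rewards $R_{sa}\in[0,1-\gamma]$, and $0<\gamma<1$. Its bisimulation metric $d^*$ is the fixed point of

$$F(d)(s,t)=\max_{a\in A}\big(|R_{sa}-R_{ta}|+\gamma\,\mathcal T(d,P_{sa},P_{ta})\big),$$

where $\mathcal T(d,P,Q)$ is the infimum of $\int d\,\mathrm d\pi$ over couplings $\pi$ of $P$ and $Q$ [Ferns et al., 2004, 2011]. It is a pseudometric bounded by 1, and the uniform limit of the iterates $F^n(0)$. Each iterate is pulled back from a compact metric space along a Borel map, so $d^*$ is Borel and totally bounded.

Ruan et al. [2014, 2015] compute $d^*$ on the blocks of successively refined partitions, so that the cost may follow the size of the representation instead of the size of $S$. They prove convergence, but no cost bound of this kind. We ask whether the cost can be bounded by the geometry of $d^*$ alone, when that geometry is unknown and the states carry no coordinates.

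**Definition 1.** $N(r)$ is the least number of blocks in a Borel partition of $S$ whose blocks have $d^*$-diameter at most $r$. For $\lambda\ge2$, the metric is *$\lambda$-doubling* if every ball is covered by $\lambda$ balls of half the radius. We call $\log\lambda$ a bound on the *doubling dimension*.

For example, $d^*$ is doubling whenever it is bi-Lipschitz equivalent to the Euclidean distance between hidden latent variables in $\mathbb R^k$.

A *simulator call* at $(s,a)$ returns $R_{sa}$ and a fresh sample of $P_{sa}$. Our algorithms draw states from a distribution $\mu$, store them, and pass them back to the simulator. They do nothing else with a state. *Cost* counts draws, calls and arithmetic operations on reals. We write $\|\cdot\|$ for the maximum norm.

**Definition 2.** Let $0<\varepsilon<1/2$. An *$\varepsilon$-encoder* for $\mu$ is a randomized procedure $U$, which may call the simulator, for which there are a map $V:S\to[0,1]^D$ and a set $S_0$ with $\mu(S_0)\ge1-\varepsilon$ such that

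1. $\|V(s)-V(t)\|\le d^*(s,t)$ for all $s,t\in S$;
2. $\|V(s)-V(t)\|\ge d^*(s,t)-\varepsilon$ for all $s,t\in S_0$;
3. for each $s\in S_0$, $\|U(s)-V(s)\|\le\varepsilon$ with probability at least $1-\varepsilon$.

An encoder is a representation from which distances can be read off. In particular, taking $\mu$ uniform on two given states yields their distance to within $3\varepsilon$.

Throughout, $\gamma$ and $|A|$ are fixed. Implied constants and the degrees of polynomials may depend on them, and on nothing else unless stated. We prove the following, with no dependence on the size of $S$.

- **Doubling metrics take polynomial time.** Given $\lambda$ such that $d^*$ is $\lambda$-doubling, an $\varepsilon$-encoder can be built and run at cost $(1/\varepsilon)^{O(\log\lambda)}$ (theorem 19). The exponent must grow linearly with $\log\lambda$ (theorem 20).
- **A general bound.** Given $K\ge\max\{2,N(\varepsilon(1-\gamma)/160)\}$, cost $\operatorname{poly}(K/\varepsilon)(\log K)^H$ suffices, where $H=\lceil\log(4/\varepsilon)/\log(1/\gamma)\rceil$ (theorem 10).
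- **Polynomially many blocks do not give polynomial time.** Fix $\alpha>0$ and assume only that $N(r)\le r^{-\alpha}$ for $0<r\le1$. The optimal worst-case number of calls for one distance is then (theorem 25)

$$(1/\varepsilon)^{(1+o(1))\,\log\log(1/\varepsilon)/\log(1/\gamma)}.$$

Earlier sampling methods for $d^*$ discretize $S$ using a given metric [Ferns et al., 2011], assume deterministic transitions [Castro, 2020], or have bounds that grow with the number of states [Calo et al., 2025; Tao et al., 2025]. Bounds free of the state space are known for optimal values [Kearns et al., 2002; Beck et al., 2023], and Belomestny [2026] determines the cost of values in Lipschitz MDPs on a cube. Those results do not cover $d^*$, whose recursion involves an optimal transport problem with an unknown ground cost. We know of no earlier polynomial bound for $d^*$ under a purely intrinsic assumption.

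Logarithms are binary. For a random vector we write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. For $f:S\to[0,\infty)$ we put

$$(P_af)(s)=\int f\,\mathrm dP_{sa},\qquad \bar f=\Big(\sum_aP_a(f^2)\Big)^{1/2}.$$

## 2 Sketches and refinement

In this section, we replace each iterate of $F$ by a finite list of features that are exactly 1-Lipschitz for $d^*$. The features are real-valued modal formulas in the sense of Desharnais et al. [2004]. Building such formulas from dual transport potentials follows Rady and van Breugel [2023], and refining a basis by means of prototypes appears in Comanici et al. [2015].

For a Borel map $V:S\to[0,1]^D$, let $\rho_V(s,t)=\|V(s)-V(t)\|$. Let $W$ be the Kantorovich distance on $([0,1]^D,\|\cdot\|)$.

**Definition 3.** A *profile* is a tuple $x=(r_a,Q_a)_{a\in A}$, where $r_a\in[0,1-\gamma]$ and $Q_a$ is a probability measure on $[0,1]^D$. Profiles are compared by

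$$\Delta(x,x')=\max_a\big(|r_a-r'_a|+\gamma W(Q_a,Q'_a)\big)\le1.$$

The profile of a state $s$ is $x_s=(R_{sa},V_\#P_{sa})_a$, where $V_\#$ denotes push-forward. A *sketch* of $s$ is a finitely supported profile, and its *error* is its distance from $x_s$. A *test* is a function on profiles of one of the forms

$$x\mapsto r_a+\gamma\int g\,\mathrm dQ_a,\qquad x\mapsto(1-\gamma-r_a)+\gamma\int g\,\mathrm dQ_a,$$

where $g:[0,1]^D\to[0,1]$ is 1-Lipschitz.

A coupling of two push-forwards lifts to a coupling of the original measures, by disintegration. Hence $\Delta(x_s,x_t)=F(\rho_V)(s,t)$. The finite case of this identity is lemma 19 of Ruan et al. [2014].

Tests take values in $[0,1]$ and are 1-Lipschitz for $\Delta$. For finitely supported profiles $y,y'$, one can find in polynomial time a test $\varphi$ with $\varphi(y)-\varphi(y')=\Delta(y,y')$. To do so, take a maximizing action and an optimal dual potential $\psi$ on the union $\{v_i\}$ of the two supports, shifted to have minimum 0. Then set $g(v)=\min\{1,\min_i(\psi(v_i)+\|v-v_i\|)\}$, and choose the form that gives the reward difference the right sign.

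**Definition 4.** Let $\mathcal L$ be a nonempty finite list of finitely supported profiles. Choose such a test for every ordered pair in $\mathcal L$, and let $\Phi$ be the vector of these $|\mathcal L|^2$ tests. The *refinement* of $V$ by $\mathcal L$ is $V'(s)=\Phi(x_s)$. Its *residual* is $u(s)=\min_{y\in\mathcal L}\Delta(x_s,y)$.

**Lemma 5.** For all $s,t\in S$,

$$F(\rho_V)(s,t)-2u(s)-2u(t)\le\rho_{V'}(s,t)\le F(\rho_V)(s,t).$$

*Proof.* The upper bound holds because tests are 1-Lipschitz. For the lower bound, let $y,y'\in\mathcal L$ be nearest to $x_s,x_t$, and let $\varphi$ be their test. Then

$$\varphi(x_s)-\varphi(x_t)\ge\Delta(y,y')-u(s)-u(t)\ge\Delta(x_s,x_t)-2u(s)-2u(t).\qquad∎$$

Both of our algorithms start from $V_0=0$ and perform $H$ rounds. Round $h$ refines $V_{h-1}$ to $V_h=\Phi_h(x_s)$, with residual $u_h$. We write $\rho_h=\rho_{V_h}$.

**Lemma 6 (Accumulated error).** Suppose $u_h\le5\delta_h+b_h$ for numbers $\delta_h>0$ and Borel functions $b_h\ge0$. Define $\eta_0=1$, $e_0=0$ and

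$$\eta_h=\gamma\eta_{h-1}+20\delta_h,\qquad e_h=2b_h+\sum_aP_ae_{h-1}.$$

Then for all $s,t\in S$,

$$\rho_h(s,t)\le d^*(s,t)\le\rho_h(s,t)+\eta_h+e_h(s)+e_h(t).$$

*Proof.* We use induction on $h$, the case $h=0$ being clear. By lemma 5 and monotonicity, $\rho_h\le F(\rho_{h-1})\le F(d^*)=d^*$. Integrating the upper bound for $h-1$ against couplings gives

$$d^*(s,t)\le F(\rho_{h-1})(s,t)+\gamma\eta_{h-1}+\sum_a\big(P_ae_{h-1}(s)+P_ae_{h-1}(t)\big).$$

Now apply the lower bound of lemma 5. ∎

The inequality $\rho_h\le d^*$ holds however poor the lists $\mathcal L$ are. Sampling errors can therefore hide distinctions between states, but cannot create them.

Round $h$ draws its states from $\mu_h$, where $\mu_H=\mu$ and $\mu_{h-1}$ is the law of a successor of $s\sim\mu_h$ under a uniformly random action. A sample of $\mu_h$ needs at most $H$ calls, and

$$\int\sum_aP_af\,\mathrm d\mu_h=|A|\int f\,\mathrm d\mu_{h-1}.\tag{1}$$

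**Lemma 7 (Sampling a sketch).** Let $0<\delta,\zeta\le1/2$, $\rho_V\le d^*$ and $K\ge N(\delta/2)$. Let $U$ be a randomized procedure with values in $[0,1]^D$ such that $\|U(s')-V(s')\|_{L^2}\le\delta/4+w(s')$ for all $s'$.

Given $s$, draw $m=O((K+\log(1/\zeta))/\delta^2)$ successors for each action and run $U$ once on each. With probability at least $1-\zeta$, the rewards of $s$ and the empirical distributions of the outputs form a sketch of error at most $\delta+\bar w(s)$.

*Proof.* Fix an action $a$ and a partition into at most $K$ blocks of diameter at most $\delta/2$. Let $E_1$ be the average of $\|U(s')-V(s')\|$ over the sample. Let $E_2$ be the total variation distance between the empirical and true distributions of the block of $s'$.

Coupling the blocks optimally shows that the empirical distribution of the outputs is within $E_1+\delta/2+E_2$ of $V_\#P_{sa}$. We have $\mathbb E(E_1+E_2)\le\delta/4+\bar w(s)+\sqrt{K/m}$. Changing one successor and its output changes $E_1+E_2$ by at most $2/m$. The bounded differences inequality and a union bound over actions finish the proof. ∎

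## 3 Multilevel evaluation

In this section, we evaluate the features with a simulator and obtain the general upper bound. The telescoping estimator is a vector-valued form of the multilevel scheme of Beck et al. [2023]. Fix

$$\theta=\sqrt\gamma,\qquad\kappa=(1-\theta)/22.$$

Each coordinate $f$ of $V_h$ has the form

$$V_h(s)_f=r_f(s)+\gamma\int g_f(V_{h-1}(s'))\,P_{sa_f}(\mathrm ds'),$$

where $r_f(s)$ is known after one call and $g_f$ is a stored 1-Lipschitz function.

**Definition 8.** Randomized procedures $(U_j)_{j\ge0}$ with values in $[0,1]^D$ and $U_0=0$ *evaluate $V$ with defect $w$* if

$$\|U_j(s)-V(s)\|_{L^2}\le\theta^j+w(s)\qquad\text{for all }j\text{ and }s.$$

Suppose they evaluate $V_{h-1}$. For $j\ge1$ and $M\ge1$, the *multilevel average* $Z_j(s)$ is formed as follows. For every action $a$ and every $1\le i<j$, independently draw $\lceil M\theta^{-4(j-i)}\rceil$ successors $s'$, and run $U_i$ and $U_{i-1}$ on each. Put

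$$Z_j(s)_f=r_f(s)+\gamma g_f(0)+\gamma\sum_{i=1}^{j-1}\operatorname{avg}\big[g_f(U_i(s'))-g_f(U_{i-1}(s'))\big],$$

where the $i$-th average is over the successors drawn for $(a_f,i)$.

The *size* of a run is its number of simulator calls and procedure calls, including recursive ones. If $U_l$ has size at most $c_l$, with $c_l\ge1$ nondecreasing, then $Z_j$ has size

$$O(M)\sum_{l=0}^{j-1}\theta^{-4(j-l)}c_l.\tag{2}$$

For a set $J$ of coordinates, $\|\cdot\|_J$ is the maximum over $J$. We use Nemirovski's inequality [Dümbgen et al., 2010]: there is an absolute constant $c_0$ such that the mean $\hat Y$ of $m$ independent copies of a random vector $Y$ satisfies

$$\mathbb E\|\hat Y-\mathbb EY\|_J^2\le c_0\log(2|J|)\,\mathbb E\|Y\|_J^2/m.$$

**Lemma 9.** There is a constant $C_0$ with the following property. Suppose $(U_j)$ evaluates $V_{h-1}$ with defect $w$, $J$ is a fixed nonempty set of coordinates, and $M\ge C_0\log(2|J|)$. Then $Z=Z_j(s)$ satisfies

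$$\|\mathbb EZ-V_h(s)\|\le\theta^{j+1}+\bar w(s),\qquad\big(\mathbb E\|Z-\mathbb EZ\|_J^2\big)^{1/2}\le\kappa\big(\theta^j+\bar w(s)\big).$$

*Proof.* The expectations telescope to $\mathbb EZ_f=r_f(s)+\gamma\,\mathbb E\,g_f(U_{j-1}(s'))$. The bias is thus at most $\gamma(\theta^{j-1}+\bar w(s))$, which gives the first bound.

The vector of differences averaged for $(a,i)$ has $L^2$ norm at most $2\theta^{i-1}+2\bar w(s)$, since every $g_f$ is 1-Lipschitz. By Nemirovski's and Minkowski's inequalities, the second quantity is at most

$$2|A|\sqrt{\frac{c_0\log(2|J|)}M}\sum_{i=1}^{j-1}\theta^{2(j-i)}\big(\theta^{i-1}+\bar w(s)\big).$$

The sum is $O(\theta^j+\bar w(s))$, so a large enough $C_0$ works. ∎

**Theorem 10.** Let $\delta=\varepsilon(1-\gamma)/80$ and $H=\lceil\log(4/\varepsilon)/\log(1/\gamma)\rceil$. Given $K\ge\max\{2,N(\delta/2)\}$, an $\varepsilon$-encoder for $\mu$ with $D\le K^2$ can be built with probability at least $1-\varepsilon$. Building it and running it each cost at most $\operatorname{poly}(K/\varepsilon)(\log K)^H$.

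*Proof.* We maintain procedures $U_{h,j}$ that evaluate $V_h$ with defect 0, starting from $U_{0,j}=0$. Let

$$\beta=\frac{\varepsilon^2}{8H|A|^H},\qquad n=\Big\lceil\frac K\beta\log\frac{2HK}\varepsilon\Big\rceil.$$

In round $h$, draw $n$ states from $\mu_h$. Sketch them by lemma 7 with $\zeta=\varepsilon/(2Hn)$, using $U_{h-1,j}$ for the least $j$ with $\theta^j\le\delta/4$. Scan the sketches, and keep each one that is farther than $3\delta$ from all those already kept. Abort if more than $K$ are kept, and otherwise refine by the kept list.

For $j\ge1$, let $U_{h,j}$ be $Z_j$ projected onto the unit cube, with $M=C_0\log(2K^2)$. By lemma 9, its $L^2$ error is at most $(\theta+\kappa)\theta^j\le\theta^j$.

*Correctness.* Fix a partition into at most $K$ blocks of diameter at most $\delta/2$. With probability at least $1-\varepsilon$, in every round all sketches have error at most $\delta$ and every block of $\mu_h$-measure at least $\beta/K$ contains a drawn state. Assume that this happens.

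Two states whose sketches are kept have $d^*\ge\Delta(x_s,x_t)>\delta$, so they lie in different blocks and the algorithm does not abort. If the block of $s$ contains a drawn state, then $u_h(s)\le\delta/2+\delta+3\delta$. Lemma 6 therefore applies with $\delta_h=\delta$ and with $b_h$ the indicator of the missed blocks, whose $\mu_h$-measure is at most $\beta$.

We get $\eta_H\le\varepsilon/2$. By (1), $\int e_H\,\mathrm d\mu\le2H|A|^H\beta=\varepsilon^2/4$. So $S_0=\{e_H\le\varepsilon/4\}$ has measure at least $1-\varepsilon$ and satisfies condition 2 of definition 2. Condition 3 holds for $U_{H,j}$ with the least $j$ such that $\theta^j\le\varepsilon^2$.

*Cost.* By (2) and induction on $h$, the size of $U_{h,j}$ is at most $(C\log K)^h\theta^{-5j}$ for a constant $C$. The quantities $C^H$, $n$ and $\theta^{-5j}$, the sizes of the sketches, and the arithmetic per call are all $\operatorname{poly}(K/\varepsilon)$. ∎

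## 4 Local evaluation

In this section, we assume that $d^*$ is $\lambda$-doubling and remove the factor $(\log K)^H$. That factor came from estimating all coordinates of $V_h(s)$ at once. If $V_h(s)$ is already known to within $\theta^{i-1}$, only $\lambda^{O(1)}$ positions at the next scale remain, and $\lambda^{O(1)}$ coordinates suffice to choose among them. Search of this kind in a known doubling space goes back to Krauthgamer and Lee [2004].

Here the list of positions must itself be learned, by procedures that fail on rare states. We show that the mean square effect of these failures grows only by a factor $\lambda^{O(1)}$ per round.

We use the standard packing bound: for $r\le r'$, an $r$-separated set of diameter at most $r'$ has $\lambda^{O(\log(2r'/r))}$ points. Set

$$\sigma=\gamma^{1/4},\qquad\delta_h=(\sigma-\gamma)\sigma^{h-1}/20.$$

Then $\gamma<\theta<\sigma$, $\delta_h\le\sigma^h$, and $\eta_h=\sigma^h$ in lemma 6. The remaining parameters are as follows.

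- $H$ is now the least integer with $\sigma^H\le\varepsilon^2/2$.
- $K=(1/\varepsilon)^{O(\log\lambda)}$ is an upper bound on $N(\delta_H/2)$.
- $j_h$ is the least $j$ with $\theta^j\le\delta_{h+1}/4$.
- $n\ge2$ is a sample size, chosen in the proof of theorem 19.

**Definition 11.** Start with $U_{0,j}=0$ and $w_0=0$. Suppose $(U_{h-1,j})_j$ evaluates $V_{h-1}$ with defect $w_{h-1}$, and abbreviate $\bar w=\overline{w_{h-1}}$. Round $h$ has two stages.

(1) Draw $n$ states from $\mu_h$. Sketch each by lemma 7, with $\delta=\delta_h$, $\zeta=n^{-2}$ and $U=U_{h-1,j_{h-1}}$. Let $V_h$ be the refinement by all $n$ sketches, so that $D=n^2$.

(2) Draw fresh states $c_1,\dots,c_n$ from $\mu_h$ and sketch them in the same way. Let $y_k$ be the image under $\Phi_h$ of the sketch of $c_k$. We call $y_1,\dots,y_n$ the *dictionary*.

For the analysis, take $b_h=\max\{u_h-5\delta_h,0\}$ in lemma 6, and put $\xi=e_h+\bar w$. The algorithm never computes these functions or the defects.

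**Lemma 12.** Conditionally on the earlier rounds,

$$\mathbb E\int b_h^2\,\mathrm d\mu_h\le\int\bar w^2\,\mathrm d\mu_h+\frac{K+1}n.$$

*Proof.* Fix a partition into at most $K$ blocks of diameter at most $\delta_h/2$. Draw $s\sim\mu_h$ independently of the $n$ states of stage (1). Among these $n+1$ exchangeable points, at most $K$ are the strict minimizer of $\bar w$ among the points of their block. So, except with probability $K/(n+1)$, some drawn state $c$ shares the block of $s$ and has $\bar w(c)\le\bar w(s)$.

Except with probability $1/n$, all sketches meet the bound of lemma 7. In that case $u_h(s)\le\delta_h/2+\delta_h+\bar w(s)$, so $b_h(s)\le\bar w(s)$. On the exceptional events we use $b_h\le1$. ∎

**Definition 13.** A level $i\ge1$ is *local* in round $h$ if $\sigma^h\le\kappa\theta^i$, and *global* otherwise. A state $s$ is *$i$-regular* if $\xi(s)\le\kappa\theta^i$. The dictionary entry $y_k$ is *$i$-sound* if $c_k$ is $i$-regular and its sketch has error at most $\delta_h+\bar w(c_k)$.

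At a local level, lemma 6 and the Lipschitz property of $\Phi_h$ give

$$d^*(s,t)\le\rho_h(s,t)+3\kappa\theta^i\quad\text{for $i$-regular }s,t,\tag{3}$$

$$\|y_k-V_h(c_k)\|\le2\kappa\theta^i\quad\text{for $i$-sound }y_k.\tag{4}$$

Consider $i$-sound entries that lie in one ball of radius $2\theta^{i-1}$ and are pairwise farther apart than $5\kappa\theta^i$. By (4) and $\rho_h\le d^*$, their states are $\kappa\theta^i$-separated. By (3) and (4), these states form a set of diameter $O(\theta^i)$. Hence there are at most $\Lambda$ such entries, for an integer $\Lambda=\lambda^{O(1)}$ computable from $\lambda$ and $\gamma$.

**Definition 14.** The *step at level $i$* takes a state $s$ and a guess $z\in[0,1]^D$. It uses the multilevel average $Z=Z_i(s)$ built from $(U_{h-1,l})_l$.

- If $i$ is global, it returns $Z$, computed with $M=C_0\log(2D)$.
- If $i$ is local, it scans the dictionary in order. It keeps an entry that is within $2\theta^{i-1}$ of $z$ and farther than $5\kappa\theta^i$ from all entries already kept, and it stops once $\Lambda+1$ are kept. Let $X$ be the kept set. If $X$ is empty, the step returns $z$. Otherwise let $J$ consist of one coordinate attaining $\|x-x'\|$ for each pair $x,x'\in X$. The step computes $Z$ with $M=C_0\log(2(\Lambda+1)^2)$ and returns the vector $G$ given by

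$$G_f=\min_{x\in X}\big(x_f+\|x-Z\|_J\big).$$

The procedure $U_{h,j}(s)$ starts from $z_0=0$. For $i=1,\dots,j$, it runs the step at level $i$ with guess $z_{i-1}$ independently $m_0(j-i+1)$ times, where $m_0$ is a constant. It takes the coordinatewise median and projects it onto the box

$$\{z\in[0,1]^D:\|z-z_{i-1}\|\le\theta^{i-1}\}$$

to obtain $z_i$. It returns $z_j$.

We say that level $i$ *serves* $s$ if $s$ is $i$-regular and, in case $i$ is local, there is an index $k$ such that

- $y_k$ is $i$-sound and $d^*(c_k,s)\le\kappa\theta^i$, and
- every earlier entry within $3\theta^{i-1}$ of $V_h(s)$ is $i$-sound.

**Lemma 15.** If level $i$ serves $s$ and $\|z-V_h(s)\|\le\theta^{i-1}$, then with probability at least $3/4$ the step returns a vector within $(1-\kappa)\theta^i$ of $V_h(s)$.

*Proof.* At a global level, let $J$ be the set of all coordinates. At either kind of level, $J$ is chosen before $Z$ is sampled, and $\bar w(s)\le\kappa\theta^i$. By lemma 9 and Chebyshev's inequality, with probability at least $3/4$,

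$$\|Z-V_h(s)\|_J\le(\theta+5\kappa)\theta^i.$$

This settles the global case.

In the local case, take $k$ as in the definition of serving. By (4), $\|y_k-V_h(s)\|\le3\kappa\theta^i$, so $y_k$ is within $2\theta^{i-1}$ of $z$. Every entry kept before index $k$ is within $3\theta^{i-1}$ of $V_h(s)$, and is therefore sound. There are at most $\Lambda$ of these, so the scan reaches $y_k$. Consequently $X$ contains some $x^*$ with $\|x^*-V_h(s)\|\le8\kappa\theta^i$.

Let $E=\|x^*-Z\|_J$. Taking $x=x^*$ gives $G_f\le x^*_f+E$. For every $x\in X$, the choice of $J$ gives

$$x_f+\|x-Z\|_J\ge x_f+\|x-x^*\|-E\ge x^*_f-E.$$

So $\|G-x^*\|\le E$, and

$$\|G-V_h(s)\|\le\|Z-V_h(s)\|_J+16\kappa\theta^i\le(\theta+21\kappa)\theta^i=(1-\kappa)\theta^i.\qquad∎$$

**Lemma 16.** Let $i(s)$ be the first level that does not serve $s$, and let $C_1=2/(\theta(1-\theta))$. Put $w_h(s)=C_1\theta^{i(s)}$, with $w_h(s)=0$ if every level serves $s$. If the constant $m_0$ is large enough, then $(U_{h,j})_j$ evaluates $V_h$ with defect $w_h$.

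*Proof.* Call $i\ge1$ a *miss* if $\|z_i-V_h(s)\|>(1-\kappa)\theta^i$. If the first miss is at $i$, then $\|z_{i-1}-V_h(s)\|\le\theta^{i-1}$. The projections then bound the final error by

$$\theta^{i-1}+\sum_{l\ge i}\theta^{l-1}\le C_1\theta^i.$$

For $i\ge i(s)$, this is at most $w_h(s)$.

Let $i<i(s)$, and suppose there is no miss before $i$. The box contains $V_h(s)$, so projecting onto it does not increase the error. A miss at $i$ thus requires at least half of the runs of the step to fail. By lemma 15 and Hoeffding's inequality, this has probability at most $e^{-m_0(j-i+1)/8}$. Hence

$$\mathbb E\|z_j-V_h(s)\|^2\le(1-\kappa)^2\theta^{2j}+w_h(s)^2+C_1^2\theta^{2j}\sum_{l\ge0}\theta^{-2l}e^{-m_0(l+1)/8}.$$

For large $m_0$, the right side is at most $\theta^{2j}+w_h(s)^2$. ∎

**Lemma 17 (Growth of the defect).** Conditionally on everything before stage (2) of round $h$,

$$\mathbb E\int w_h^2\,\mathrm d\mu_h\le\lambda^{O(1)}\Big(\int\xi^2\,\mathrm d\mu_h+\frac Kn\Big).$$

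*Proof.* Let $p_i$ be the $\mu_h$-measure of the states that are not $i$-regular. Let $q_i$ be the expected measure of the states that level $i$ does not serve. We have

$$\mathbb E\int w_h^2\,\mathrm d\mu_h\le C_1^2\sum_i\theta^{2i}q_i,\qquad\sum_i\theta^{2i}p_i=O\Big(\int\xi^2\,\mathrm d\mu_h\Big).$$

The second bound follows by summing, for each $s$, the geometric series over the $i$ with $\kappa\theta^i<\xi(s)$. It therefore suffices to prove $q_i\le\lambda^{O(1)}(p_i+K/n)$. At a global level, $q_i=p_i$.

Let $i$ be local. Take a maximal set of $i$-regular states with pairwise distances greater than $\kappa\theta^i/2$, and divide the $i$-regular states into its Voronoi cells. These have diameter at most $\kappa\theta^i$. There are at most $K$ of them, because $\kappa\theta^i\ge\delta_H$. By the packing bound, a set of diameter $O(\theta^i)$ meets only $\lambda^{O(1)}$ cells.

Fix a cell $B$ of positive measure. Call an entry $y_k$

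- *helpful* for $B$ if it is $i$-sound and $c_k\in B$;
- *harmful* for $B$ if it is not $i$-sound and lies within $3\theta^{i-1}$ of $V_h(s)$ for some $s\in B$.

The entries are independent and identically distributed. Let $\pi_B^+$ and $\pi_B^-$ be the probabilities that one entry is helpful and harmful, respectively. Lemma 7 gives $\pi_B^+\ge\mu_h(B)/2$.

If some helpful entry precedes all harmful ones, then level $i$ serves every state of $B$. This fails with probability at most $\pi_B^-/\pi_B^++(1-\pi_B^+)^n$. Using $x(1-x)^n\le1/n$, we obtain

$$q_i\le p_i+2\sum_B\pi_B^-+\frac{2K}n.$$

By (3), the $i$-regular states $s$ for which $V_h(s)$ lies within $3\theta^{i-1}$ of a given vector form a set of diameter $O(\theta^i)$. A single entry is therefore harmful for only $\lambda^{O(1)}$ cells. It fails to be $i$-sound with probability at most $p_i+n^{-2}$. So $\sum_B\pi_B^-\le\lambda^{O(1)}(p_i+n^{-2})$, as required. ∎

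**Lemma 18 (Size).** There is a constant $C$ such that $U_{h,j_h}$ has size at most $(C\log\lambda)^{j_h}(\log n)^{O(1)}$.

*Proof.* Let $g(h,j)$ be the least integer $g\ge0$ such that

$$\sigma^h\le\kappa\theta^j(\sigma/\theta)^g.$$

If $g(h,j)=0$, then all levels $i\le j$ are local. Dividing the inequality by $\sigma$ shows that $g(h-1,l)\le\max\{g(h,j)-1,0\}$ for all $l<j$.

Put $B=C\log\lambda$, with $C\ge2\theta^{-4}$. We show by induction on $h$ that $U_{h,j}$ has size at most $B^j(\log n)^{g(h,j)}$. This is clear for $h=0$ or $j=0$.

The steps of $U_{h,j}$ use $M=O(\log\lambda)$ if $g(h,j)=0$, and $M=O(\log\lambda\log n)$ in any case. By (2), a step at level $i\le j$ has size $O(\log\lambda)B^{i-1}(\log n)^{g(h,j)}$. Summing over $i$ with multiplicities $m_0(j-i+1)$ gives

$$O(\log\lambda)\,B^{j-1}(\log n)^{g(h,j)},$$

with an implied constant independent of $C$. This closes the induction when $C$ is large. Finally, $\theta^{j_h}=\Theta(\sigma^h)$, so $g(h,j_h)=O(1)$. ∎

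**Theorem 19.** Given $\lambda\ge2$ such that $d^*$ is $\lambda$-doubling, an $\varepsilon$-encoder for any distribution $\mu$ that can be sampled can be built with probability at least $1-\varepsilon$. Building it and running it each cost at most $(1/\varepsilon)^{O(\log\lambda)}$. The implied constant depends only on $\gamma$ and $|A|$.

*Proof.* Run the $H$ rounds of definition 11, and let

$$\Omega_h=\mathbb E\int(e_h^2+w_h^2)\,\mathrm d\mu_h,\qquad\Omega_0=0.$$

By (1), $\int\bar w^2\,\mathrm d\mu_h=|A|\int w_{h-1}^2\,\mathrm d\mu_{h-1}$. By the Cauchy–Schwarz inequality,

$$e_h^2\le8b_h^2+2|A|\sum_aP_a(e_{h-1}^2).$$

Together with lemma 12, these show that $\mathbb E\int\xi^2\,\mathrm d\mu_h=O(\Omega_{h-1}+K/n)$. Lemma 17 then gives

$$\Omega_h\le\lambda^{O(1)}(\Omega_{h-1}+K/n),\qquad\text{hence}\qquad\Omega_H\le\lambda^{O(H)}K/n.$$

None of these constants depends on $n$. Since $H=O(\log(1/\varepsilon))$, we can choose $n=(1/\varepsilon)^{O(\log\lambda)}$ so that $\Omega_H\le\varepsilon^6/16$.

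Apply Markov's inequality twice. With probability at least $1-\varepsilon$, the set $S_0=\{e_H^2+w_H^2\le\varepsilon^4/16\}$ has $\mu$-measure at least $1-\varepsilon$.

Take $V=V_H$ and $U=U_{H,j_H}$. Lemma 6 gives $\rho_H\le d^*$ everywhere and $d^*\le\rho_H+\varepsilon^2$ on $S_0\times S_0$. For $s\in S_0$, lemma 16 gives $\|U(s)-V(s)\|_{L^2}\le\varepsilon^2$. So $U$ is an $\varepsilon$-encoder.

The construction runs the procedures $U_{h,j_h}$ a number of times polynomial in $n$, $K$ and $1/\varepsilon$. Computing the tests, and the arithmetic in each call, also have such a polynomial cost. Lemma 18 and $j_h=O(\log(1/\varepsilon))$ complete the proof. ∎

## 5 Lower bounds

In this section, we show that the exponent in theorem 19 has the right order, and that the factor $(\log K)^H$ in theorem 10 cannot be avoided. The task is to estimate a single distance $d^*(s,t)$ to within $\varepsilon$ with probability at least $2/3$. We count only simulator calls, in the worst case. The algorithm may see the names of states and query any state.

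All instances are finite Markov chains, viewed as MDPs whose actions are identical. Rewards not mentioned are zero, and $\bot$ is an absorbing state.

**Theorem 20.** For every $k\ge1$, estimation on chains that are $2^{O(k)}$-doubling requires $\Omega(\varepsilon^{-k/2})$ calls as $\varepsilon\to0$. The constant in $\Omega$ may depend on $k$.

*Proof.* Let $q$ be even and $\Gamma=\{0,1/q,\dots,(q-1)/q\}^k$. A state $x\in\Gamma$ moves to $(i,x_i)$, with $i$ uniform in $\{1,\dots,k\}$. The state $(i,v)$ has reward $(1-\gamma)(i-1+v)/k$ and moves to $\bot$. The monotone coupling is optimal on the line, so

$$d^*(x,y)=\gamma(1-\gamma)\|x-y\|_1/k^2\qquad\text{for }x,y\in\Gamma.$$

Choose a uniformly random half $B$ of $\Gamma$. Add a state $s$ that moves uniformly to $B$, and a state $t$ that moves uniformly either to $B$ or to $\Gamma\setminus B$. The resulting space is the union of a subset of $\ell_1^k$, a subset of the line and three points, so it is $2^{O(k)}$-doubling. In the first case $d^*(s,t)=0$. In the second, $d^*(s,t)\ge\gamma^2(1-\gamma)/(k^2q)$, which exceeds $2\varepsilon$ for some even $q=\Theta(1/\varepsilon)$.

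Give the algorithm $Q$ successors of each of $s$ and $t$. In either case, they are distinct except with probability $4Q^2/q^k$. Given that they are distinct, they form a uniformly random tuple of distinct points of $\Gamma$, by symmetry. So the cases can be told apart with probability $2/3$ only if $Q=\Omega(q^{k/2})$. ∎

The next construction hides the class of a state among its successors. It uses the ramp form [Blakley and Meadows, 1984] of the secret sharing scheme of Shamir [1979]. The exploration of trees in its analysis is an instance of the rewinding model of Azarmehr et al. [2026].

**Definition 21.** Let $k,L\ge1$, let $q>k+1$ be a prime power, and let $0<r_0\le1-\gamma$. The *sharing chain* has states $\bot,t_0,t_1$, and states $(h,p)$ where $0\le h\le L$ and $p$ is a polynomial over $\mathbb F_q$ of degree at most $k+1$.

The *label* of $(h,p)$ is the pair of coefficients of $X^k$ and $X^{k+1}$ in $p$. For $b\in\mathbb F_q^2$, let $\nu_{h,b}$ be the uniform distribution on the states $(h,p)$ with label $b$. Fix a bijection $\iota:\mathbb F_q^2\to\{0,\dots,q^2-1\}$ and two distinct labels $b_0,b_1$.

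(1) The state $t_\tau$ moves according to $\nu_{L,b_\tau}$, for $\tau\in\{0,1\}$.

(2) For $h\ge1$, the state $(h,p)$ draws $x\in\mathbb F_q$ uniformly and moves according to $\nu_{h-1,(x,p(x))}$.

(3) A state $(0,p)$ with label $b$ has reward $r_0\,\iota(b)/q^2$ and moves to $\bot$.

The chain has $(L+1)q^{k+2}+3$ states. The distance from a state to $\bot$ is its expected discounted reward, which is at most $r_0$. The diameter is therefore at most $2r_0$.

**Lemma 22 (Separation).** With $\omega=\gamma(1-(k+1)/q)$,

$$d^*(t_0,t_1)\ge\gamma\,r_0\,q^{-2}\omega^L.$$

*Proof.* We show by induction on $h$ that states $(h,p)$ and $(h,p')$ with different labels are at distance at least $r_0q^{-2}\omega^h$. For $h=0$, this follows from the rewards.

For $h\ge1$, the labels of the successors are uniform on the graphs of $p$ and $p'$. These graphs share at most $k+1$ of their $q$ points. Under any coupling, the two labels thus differ with probability at least $1-(k+1)/q$, which gives the inductive step. The successors of $t_0$ and $t_1$ always have different labels, and the claim follows. ∎

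**Lemma 23 (Secrecy).** Let $0\le h\le L$. Fix a finite rooted tree and a set $\mathcal O$ of fewer than $(k+1)^h$ nodes at depth $h$. Give the root a state drawn from $\nu_{h,b}$, and give each other node an independent successor of its parent's state. Then the joint law of the labels on $\mathcal O$ does not depend on $b$.

*Proof.* We use induction on $h$. For $h=0$, the set $\mathcal O$ is empty.

For $h\ge1$, call a child of the root *heavy* if its subtree contains at least $(k+1)^{h-1}$ nodes of $\mathcal O$. There are at most $k$ heavy children. Condition on the root state $(h,p)$ and on the labels of all children. The subtrees are then independent, and a child with label $b'$ has law $\nu_{h-1,b'}$. By induction, the observations below a child that is not heavy have a law that does not depend on its label.

The law of all the observations is therefore determined by the joint law of the labels $(x_i,p(x_i))$ of the heavy children. Now $p$ is a polynomial determined by $b$ plus a uniform polynomial of degree less than $k$. Its values at any $k$ or fewer distinct points are independent and uniform. So this joint law does not depend on $b$. ∎

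**Lemma 24.** Suppose $\gamma r_0q^{-2}\omega^L>2\varepsilon$. There is a family of finite chains, each with at most $(L+1)q^{k+2}+3$ bisimulation classes and diameter at most $2r_0$, on which estimation requires $(k+1)^L$ calls.

*Proof.* Replace each state of the sharing chain by $m$ copies, and let every transition choose a uniformly random copy of its target. Distances are unchanged, as one sees by induction on the iterates of $F$. Name the states by a uniformly random permutation.

Let $s$ be a copy of $t_0$, and let $t$ be a different copy of $t_\tau$, where $\tau$ is a fair bit. By lemma 22, an estimate of $d^*(s,t)$ to within $\varepsilon$ determines $\tau$. Consider an algorithm with $Q<(k+1)^L$ calls, and fix its random bits.

We compare the true experiment with an ideal one, in which the algorithm grows a forest. In the ideal experiment, every successor is a new node with a uniformly random unused name. A query to an unseen name starts a new tree at a uniformly random state of the sharing chain.

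At most $2Q+2$ states are ever seen. A sampled successor repeats one of them with probability at most $(2Q+2)/m$. The state behind an unseen name is within total variation $(2Q+2)/m$ of uniform. So the two experiments can be coupled to agree except with probability $2Q(2Q+2)/m$, which is at most $1/10$ for large $m$.

In the ideal experiment, a complete transcript determines the explored forest. Its probability is the probability that this fixed forest shows the recorded rewards, times a factor for the names that does not depend on $\tau$. The only rewards that can depend on $\tau$ are those of queried nodes at depth $L$ below the children of $t$. There are fewer than $(k+1)^L$ such nodes. Applying lemma 23 to each child of $t$ shows that the transcript is independent of $\tau$.

The algorithm therefore succeeds with probability at most $1/2+1/10<2/3$. ∎

**Theorem 25.** Fix $\gamma$, $|A|$ and $\alpha>0$. Let $Q(\varepsilon)$ be the least number of calls that suffices to estimate a given distance to within $\varepsilon$, with probability at least $2/3$, in every MDP satisfying $N(r)\le r^{-\alpha}$ for $0<r\le1$. As $\varepsilon\to0$,

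$$\log Q(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}{\log(1/\gamma)}.$$

The upper bound also holds for the total cost.

*Proof.* Put $H_0=\log(1/\varepsilon)/\log(1/\gamma)$. For the upper bound, apply theorem 10 with accuracy $\varepsilon/3$, with $K=\operatorname{poly}(1/\varepsilon)$, and with $\mu$ uniform on the two states. The cost is

$$\operatorname{poly}(1/\varepsilon)\cdot O(H_0)^{H_0+O(1)}=H_0^{(1+o(1))H_0}.$$

For the lower bound, let $k=\lfloor H_0/\log^2H_0\rfloor$, and let $q$ be the power of 2 in $[k^2,2k^2)$. Put

$$K=(\lceil H_0\rceil+1)q^{k+2}+3,\qquad r_0=K^{-1/\alpha}/2.$$

Then $\log K=O(H_0/\log H_0)$, and $r_0\le1-\gamma$ for small $\varepsilon$. We also have $\log(q^2/r_0)=o(H_0)$ and $\omega\to\gamma$. So there is an integer $L=(1-o(1))H_0$ with $L\le H_0$ and $\gamma r_0q^{-2}\omega^L>2\varepsilon$.

The chains of lemma 24 satisfy the covering assumption. Indeed, $N(r)=1$ for $r\ge2r_0$, while $N(r)\le K=(2r_0)^{-\alpha}\le r^{-\alpha}$ for $r<2r_0$. Hence

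$$Q(\varepsilon)\ge(k+1)^L=H_0^{(1-o(1))H_0}.\qquad∎$$

**Remark 26.** The degrees of our polynomials depend on the discount, and for theorem 10 this is unavoidable. In lemma 24, take $L\ge2$, $k=1$, $\gamma=1-1/L$, $r_0=1/L$ and $4L\le q<8L$. The chains then have $O(L^4)$ classes, yet accuracy of order $L^{-3}$ requires $2^L$ calls. So no bound polynomial in $K$, $1/\varepsilon$ and $1/(1-\gamma)$ is possible. We have not determined how the best exponent in theorem 19 depends on $\gamma$ and $|A|$.
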